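# The Price of Privacy against a Bounded-Memory Adversary in the Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of differential privacy in adversarial bandits grows with the memory of the adversary. Suppose that the gains may depend on the last $m$ actions, the number of arms is fixed, and $\delta$ is polynomially small. Then the minimax regret under $(\epsilon,\delta)$-differential privacy is $\sqrt T+\sqrt{m+1}/\epsilon$, up to logarithmic factors, for every $m\le\min\{\sqrt T,\epsilon T\}$. The best previous bound, $O(\sqrt{T/\epsilon})$, was for $m=0$ only. Our algorithm uses a chain of private counters, each of which tracks the adversary's reaction to the earlier ones. The matching lower bound comes from an adversary that runs online gradient descent against the agent's noise.

## 1 Introduction

In the adversarial bandit problem, an agent plays one of $K$ arms in each of $T$ rounds and sees only the gain of that arm. Without privacy, the optimal regret is $\sqrt{KT}$ up to logarithmic factors, whether or not the gains react to earlier actions (Auer et al. 2002). When each gain belongs to a person, as in clinical trials or advertising, we also want the sequence of actions to be differentially private. Reactions then matter, because the actions expose the noise that protects the data.

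Tossou and Dimitrakakis (2017) and Agarwal and Singh (2017) obtained regret $\tilde O(\sqrt{KT}/\epsilon)$ by adding noise to every gain. Asi, Raman and Talwar (2025) improved this to $O(\sqrt{KT/\epsilon})$ for oblivious adversaries, which is still the benchmark in Chen et al. (2026). With full information and an oblivious adversary, the cost of privacy is additive (Agarwal and Singh 2017; Asi, Feldman and Kale 2026). The known bandit lower bound is $\sqrt{KT}+K/\epsilon$ (Azize and Basu 2022; arXiv:2612.44592 for bounded gains). The stronger bounds of Asi et al. (2023) use an adversary with unbounded memory and at least $2T$ arms.

Tossou and Dimitrakakis also considered an adversary that remembers only $m$ rounds, and suggested that privacy comes for free against it. Their evidence was a $T^{2/3}$ policy regret bound for a mini-batch algorithm. We examine this suggestion for the regret against the fixed oracle, as defined in their paper, where the non-private rate is $\sqrt T$. With $m_*=\min\{m,\sqrt{KT},\epsilon T\}$, we show that the minimax regret $\mathcal R^*_m$ satisfies

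$$
\Omega\Big(\sqrt{KT}+\frac{\sqrt{K(K+m_*)}}{\epsilon}\Big)\ \le\ \mathcal R_m^*\ \le\ \tilde O\Big(\sqrt{KT}+\frac{K\sqrt{K+m}}{\epsilon}\Big).
$$

For fixed $K$ and $m\le\sqrt T$, privacy is therefore free, up to logarithms, exactly when $\epsilon\gtrsim\sqrt{(m+1)/T}$. At $\epsilon=T^{-1/2}$ the minimax regret is $\tilde\Theta(\sqrt{(m+1)T})$. There, per-round noise gives no sublinear bound, and the best previous oblivious bound is $T^{3/4}$. To our knowledge, a privacy term with no power of $T$ was not known for bandits with any $m\ge1$.

We borrow several tools: tree counters (Dwork et al. 2010; Chan, Shi and Song 2010), a hybrid regularizer (Bubeck, Cohen and Li 2018), and a bonus modelled on the increasing learning rates of Lee et al. (2020). The lower bound draws on the trader of Cummings, Pennock and Wortman Vaughan (2016), who profits from the noise of a private market maker, and on the informed trader of Glosten and Milgrom (1985). The main new ingredient is the chain of counters.

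Section 2 gives the definitions, Section 3 the algorithm and its analysis, and Section 4 the lower bound.

## 2 Preliminaries

### 2.1 The Multi-Armed Bandit problem

There are $K\ge2$ arms. An *adversary with memory $m$* fixes functions $f_1,\dots,f_T$ in advance, and the gains of round $t$ are
$$g_t=f_t(I_{t-m},\dots,I_{t-1})\in[0,1]^K,$$
where rounds before the first are omitted. The agent knows $K$, $T$ and $m$. It picks an arm $I_t$ and observes $g_{I_t,t}$. The oblivious adversary has $m=0$. Drawing the functions at random before the game does not make the adversary stronger.

**Regret.** We compare with the best fixed arm on the realized gains:
$$\mathbb E\mathcal R=\mathbb E\Big[\max_i\sum_{t=1}^Tg_{i,t}-\sum_{t=1}^Tg_{I_t,t}\Big].$$
Policy regret (Arora, Dekel and Tewari 2012) is a different benchmark. It is $\tilde\Omega(T^{2/3})$ for $m=1$ even without privacy (Dekel et al. 2014).

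### 2.2 Differential Privacy

**Definition 2.1** (Asi et al. 2023). An algorithm is $(\epsilon,\delta)$-differentially private if, for all adversaries $f,f'$ of any memory that differ in one function $f_t$, and all sets $E$ of action sequences,
$$\mathbb P_f(I_{1:T}\in E)\le e^\epsilon\,\mathbb P_{f'}(I_{1:T}\in E)+\delta .$$

This implies the definition of Tossou and Dimitrakakis, which uses fixed tables of gains. For $\delta=0$ the two are equivalent, since an action sequence has the same probability against $f$ as against the table that it generates. We write $\mathcal R^*_m$ for the smallest worst-case expected regret of a private algorithm against memory $m$.

**Notation.** Throughout, $K/T\le\epsilon\le1$ and $m\le T$. In Section 3 we take $0<\delta\le1/2$ and $\ell=\lceil C_0\ln(T/\delta)\rceil$, where $C_0$ is a large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$, so we may assume that $\ell$ exceeds any of them.

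A quantity is *negligible* if it is at most $(T\ell)^Ce^{-\ell/2}$. The gains, estimates and noise terms below are bounded by $(T\ell)^C$. Events of negligible probability therefore contribute $O(1)$ to the regret in total, and we omit these contributions from inequalities.

We use the inequality of Freedman (1975) in the following form. A martingale with increments bounded by $a$ and total conditional variance at most $s^2$ stays within $C(s\sqrt\ell+a\ell)$ of its start, except with probability $2e^{-\ell}$.

## 3 Algorithms and Analysis

### 3.1 *DP-Chain*: Differential privacy through a chain of counters

The algorithm works in epochs. Each epoch has a fixed base distribution $q$, which is updated at the end with a noisy sum of estimated gains. Both the delay and the noise cost regret. We recover this cost within the epoch, by tilting $q$ slightly towards the arms that a private counter reports to be doing well.

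Against an oblivious adversary, the counter's noise is independent of the gains and averages out. One round of memory destroys this independence. We therefore feed the first counter only from stretches where no counter tilts the play. We treat the adversary's reaction to its tilt as a second signal, estimate that signal on the same stretches by reweighting, and give it its own counter and its own tilt. This causes a further reaction, and so on.

Each signal is independent of the noise of its own counter. The signals shrink geometrically provided that a tilt is too small to be detected in $m$ rounds. This condition is the source of the factor $\sqrt m$.

**Parameters.** Let $L$ be the least power of two with $L\ge m+K$. Let $\gamma=1/40$ and
$$b=\frac{\ell^3\sqrt K}{\epsilon},\quad B=\ell^3b,\quad A=\ell^4\sqrt{\frac TK}+\ell^{12}b\sqrt{\frac LK},\quad \lambda=\frac{\ell^2}A,\quad \mu=\frac{\ell^8}A,\quad\theta=\frac1{\ell^2}\sqrt{\frac KL}.$$
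Then $\lambda B\le\theta$ and $10\mu\ell b\le\theta$.

**Tilts.** Given $q$, put $h_i=q_i\min\{q_i,1/K\}$, and let $\operatorname{av}(x)$ be the $h$-weighted average of $x\in\mathbb R^K$. Define
$$(Hx)_i=h_i(x_i-\operatorname{av}(x)),\qquad\langle x,y\rangle=y\cdot Hx,\qquad\|x\|^2=\langle x,x\rangle.$$
This is a Euclidean seminorm, and the definitions give
$$\sum_i(Hx)_i=0,\quad|(Hx)_i|\le q_i\|x\|,\quad\sum_i\frac{(Hx)_i^2}{q_i}\le\frac{\|x\|^2}K,\quad\|x\|^2\le\sum_iq_i^2x_i^2.\tag{3.1}$$
In particular, $q+Hx$ is a distribution when $\|x\|\le1$. We write $[x]_R=x\min\{1,R/\|x\|\}$. This clipping map is 1-Lipschitz for the seminorm.

**Counters.** A *noise vector* has coordinates $\zeta_i/q_i$. The $\zeta_i$ are independent Laplace variables of scale $\ell/\epsilon$, conditioned on $|\zeta_i|\le\ell^2/\epsilon$. A noise vector has mean zero and norm at most $b/\ell$.

A *counter* receives a stream of vectors. For each completed dyadic interval $D$, it releases the sum over $D$ plus a fresh noise vector $Z_D$. It estimates each prefix sum from the binary decomposition of the prefix, with error at most $b$.

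**Algorithm 1: one epoch of *DP-Chain*.** Number the rounds of the epoch from 1. Group them into *frames*, each made of two *blocks* of $L$ rounds. Start with fresh counters. The vectors $u_t$, $w_t$ and $Y_j^k$ are defined below.

1. At the start of frame $j$, select one of its two blocks with a fair coin. Draw a mark $\xi_j\in\{0,\text{measure},\text{correct}\}$ with probabilities $\frac12,\frac14,\frac14$. Dummy marks $\xi_{-1},\xi_0$ are drawn in the same way.
2. If $\xi_j\ne0$ and $\xi_{j-1}=\xi_{j-2}=0$, open an *episode* of kind $\xi_j$ on frames $j$ and $j+1$. Each kind opens with probability $1/16$.
3. In round $t$, draw a type $c_t$ uniformly from $\{1,2,3\}$. According to the type, draw $I_t$ from $q$, $q+Hu_t$ or $q+Hw_t$. Set
$$\hat g_{i,t}=3\cdot\mathbb 1\{c_t=1,I_t=i\}\,g_{i,t}/q_i.$$
4. Feed $\hat g_t$ to a counter, which returns an estimate $\hat G_t$ of $G_t=\sum_{s\le t}\hat g_s$.
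5. At the end of frame $j+1$, for $0\le k<\ell$, feed $Y^k_j$ to counter $k$. It returns an estimate $\hat S^k_j$ of $S^k_j=\sum_{n\le j}Y_n^k$. Sums and estimates with index at most 0 are zero.
6. End the epoch at the horizon, or after a round $t$ in which one of three *alarms* occurs:
   - (i) $\|\hat G_t-\hat G_{t_0}\|>3b$, where $t_0$ is the last round of the previous frame;
   - (ii) $\|\hat G_t\|>B$;
   - (iii) a newly returned $\hat S^k_j$ has norm above $B$.

Given the past, $\hat g_t$ always has mean $g_t$. Also $\|\hat g_t\|\le3$.

**The short-range tilt.** Outside selected blocks, $u_t=0$. In a selected block,
$$u_t=\Big[\mu\sum_{D\ni t}\ \sum_{s\in D,\,s<t}\hat g_s\Big]_\theta ,$$
where $D$ ranges over the dyadic subintervals of the block.

**The chain.** Consider an episode that opens at frame $j$, and number its rounds $s=1,\dots,4L$. Put
$$z^k=z_j^k=\lambda[\hat S^k_{j-4}]_B,\qquad a_s(z)=\mathbb 1\{c_s=3\}\,(Hz)_{I_s}/q_{I_s}.$$
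Let $U^0_s=\mathbb 1\{s<2L\}$ for $s\ge0$. For $0\le k<\ell$, let $U_0^{k+1}=0$ and
$$U^{k+1}_s=U^{k+1}_{s-1}+\chi^k_s\,U^k_{s-1}\,a_s(z^k),\qquad\chi^k_s=\mathbb 1\{|U^{k+1}_{s-1}|\le\gamma^{k+1}/2\}.$$
Since $|a_s(z^k)|\le\theta\le\gamma/2$, induction gives $|U_s^k|\le\gamma^k$. Hence
$$M_s=1+16\sum_{k=1}^\ell U^k_s\in[1/2,\,3/2].$$
We set
$$Y^k_j=16\sum_{s=1}^{4L}U^k_{s-1}\hat g_s\quad\text{in a measuring episode},$$
$$w_s=\frac{16}{M_{s-1}}\sum_{k<\ell}\chi_s^kU^k_{s-1}z^k\quad\text{in a correcting episode}.$$
In all other cases $Y^k_j$ and $w_s$ are zero. In a correcting episode, $\|w_s\|\le64\theta$ and
$$1+a_s(w_s)=M_s/M_{s-1}.\tag{3.2}$$

**Between epochs.** The first base distribution $q^1$ is uniform. Let $G^r$ be the sum of the $\hat g_t$ over epoch $r$, and let $Z^r$ be a fresh noise vector. Put $\rho_i^0=K$ and $\rho^r_i=\max_{n\le r}1/q^n_i$. The algorithm forms
$$v^r=G^r+Z^r+\beta^r,\qquad\beta^r_i=\frac{b^2}{KAq^r_i}+\frac A8(\rho^r_i-\rho_i^{r-1}).$$
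The next distribution $q^{r+1}$ maximizes $q\cdot v^r-D_\Psi(q,q^r)$ over distributions with all $q_i\ge1/T$. Here $D_\Psi$ is the Bregman divergence of $\Psi(q)=A\sum_i(Kq_i\ln q_i-\ln q_i)$.

**Theorem 3.1** (Regret of *DP-Chain*). *Against every adversary with memory $m$,*
$$\mathbb E\mathcal R\le C\ell^5\sqrt{KT}+C\ell^{16}\,\frac{K\sqrt{K+m}}\epsilon .$$

**Theorem 3.2** (Privacy of *DP-Chain*). *DP-Chain is $(\epsilon,\delta)$-differentially private.*

### 3.2 Paying for the epochs

The tilts raise the conditional expected gain of round $t$ above $q\cdot g_t$ by $\frac13\langle u_t+w_t,g_t\rangle$. Write $\Gamma=\Gamma_u+\Gamma_w$ for the sum of these terms over an epoch. The first lemma says how much $\Gamma$ has to earn.

**Lemma 3.1.** *Against any adversary,*
$$\mathbb E\mathcal R\le CAK\ell+\mathbb E\sum_r\Big(\frac CA\big(\|G^r\|^2+b^2\big)-\Gamma^r\Big),$$
*where each norm is that of the corresponding epoch.*

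*Proof.* We use only that $A\ge\ell^4\sqrt{T/K}+\ell B$ and $\|G^r\|\le2B$. Alarm (ii) ensures the second condition.

Some feasible $q^*$ earns at most $K$ less than the best arm, and $D_\Psi(q^*,q^1)\le AK\ln T$. The optimality of $q^{r+1}$ gives
$$(q^*-q^r)\cdot v^r\le D_\Psi(q^*,q^r)-D_\Psi(q^*,q^{r+1})+\big\{(q^{r+1}-q^r)\cdot y-D_\Psi(q^{r+1},q^r)\big\},$$
where $y_i=v^r_i-\operatorname{av}(G^r)$. Put $s_i=\min\{q_i^r,1/K\}\,y_i/A$. Then $|s_i|\le(2B+2b+A/8)/A\le1/2$.

We maximize the term in braces separately in each coordinate. If $q^r_i\le1/K$, keeping only the logarithmic part of $\Psi$ gives $A(-\ln(1-s_i)-s_i)$. Otherwise, keeping only the entropy part gives $AKq_i^r(e^{s_i}-1-s_i)$. Both are at most $h_iy_i^2/A$. Since $q_i^r\beta_i^r\le A$, the term in braces is at most
$$\tfrac3A(\|G^r\|^2+b^2)+3\,q^r\cdot\beta^r.$$
The value $\rho_i$ increases only when $\rho^r_i=1/q^r_i$, so $\sum_rq^r\cdot\beta^r\le\sum_rb^2/A+AK\ln T$.

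Next we claim that, except with negligible probability, every arm satisfies
$$\sum_rv_i^r\ge\sum_tg_{i,t}-AK/8.\tag{3.3}$$
Divide each error term by the current value of $\rho_i$.

- The terms $(\hat g_{i,t}-g_{i,t})/\rho_i$ are martingale differences, bounded by 3 and with conditional variance at most $3/K$. By Freedman's inequality, all their sums over intervals exceed $-A/16$.
- The terms $(\zeta_i^r+b^2/(KA))/(q_i^r\rho_i^r)$ have $q_i^r\rho_i^r\ge1$. By Hoeffding's lemma, the exponential of $-\ell^2/A$ times their running sum is a supermartingale. By the maximal inequality and a union bound over starting points, all their sums over intervals exceed $-A/\ell\ge-A/16$.

Summation by parts shows that the undivided terms add up to at least $-A/8$ times the final value of $\rho_i$. The second part of $\beta$ cancels this up to $AK/8$, which proves (3.3).

Finally, $\mathbb E\sum_rq^r\cdot v^r=\mathbb E\big[\sum_tg_{I_t,t}+\sum_r(q^r\cdot\beta^r-\Gamma^r)\big]$. Combining this with the bounds above proves the lemma. ∎

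**Lemma 3.2.** *Suppose that in at most $4L$ predictably chosen rounds the arm is drawn from $p_t=q+Hx_t$. Let $p'_t=q+Hx'_t$, where $x_t,x'_t$ are predictable, have norm at most $1/2$, and satisfy $\|x_t-x'_t\|\le a\le\sqrt{K/L}$. Then, except with probability $2e^{-\ell}$,*
$$\sum_t\ln\frac{p_t(I_t)}{p'_t(I_t)}\le C\ell a\sqrt{L/K}.$$

*Proof.* By (3.1), each term is bounded by $2a$ and has conditional second moment at most $6a^2/K$. Its conditional mean is at most $\chi^2(p_t\|p'_t)\le2a^2/K$. Apply Freedman's inequality. ∎

Now fix one epoch and condition on the history before it. Let $\tau$ be its last round, $J$ the frame containing $\tau$, and $G=G_\tau$. Let $V^\tau_j$ be the largest squared norm of a sum of the $\hat g_t$ over a prefix of frame $j$, up to round $\tau$. Put
$$\mathcal W=\mathbb E\sum_{j\le J}V_j^\tau,\qquad\mathcal V=\mathcal W+b^2 .$$

**Lemma 3.3.** $\ \mathbb E\Gamma_u\ge\mu\mathcal W/(C\ell)-C\mu\ell\,\mathbb E\tau$.

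*Proof.* Before alarm (i), the prefix sums of a frame have norm at most $5b$, so $u_t$ is not clipped. In a selected block, with all sums stopped at $\tau$,
$$\sum_t\langle u_t,\hat g_t\rangle=\frac\mu2\sum_D\Big(\Big\|\sum_{t\in D}\hat g_t\Big\|^2-\sum_{t\in D}\|\hat g_t\|^2\Big).\tag{3.4}$$
The negative terms cost at most $9\mu\ell/2$ per round.

Let $W_1,W_2$ be the largest squared norms of stopped prefix sums in the two blocks of frame $j$. A prefix is a union of at most $\ell$ dyadic intervals. So if block $n$ is selected, the positive terms give at least $\mu W_n/(2\ell)$.

Condition on the history before the frame. By Lemma 3.2 with $a=\theta$, the laws of the frame under the two coin outcomes have likelihood ratio at most 2, outside a negligible event. Hence $\mathbb E(W_1+W_2)$ is at most $C$ times the expectation of $W_n$ for the selected block. Since $V_j^\tau\le2(W_1+W_2)$ and $\hat g_t$ is unbiased, the lemma follows. ∎

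### 3.3 Leveraging the bounded memory

The next lemma is the only step that uses the memory bound.

**Lemma 3.4.** *There is a number $\mathcal S\ge0$ such that*

- *(a)* $\ \mathbb E\|G\|^2\le2\ell\mathcal S+C\mathcal V$;
- *(b)* $\ \mathbb E\Gamma_w\ge\lambda\mathcal S/6-C\lambda\ell(bB+\mathcal V)$;
- *(c)* $\ B^2\,\mathbb P(\text{alarm (iii)})\le8\mathcal S+C\mathcal V$.

*Proof.* We condition on all the block coins, and average over them at the end.

**Step 1: an extended process.** Let the epoch run forever, ignoring the alarms, with zero gains after the horizon. Once a prefix sum of a frame exceeds $5b$ in norm, replace $\hat g_t$ by zero for the rest of that frame, except in the computation of $u_t$. This changes nothing up to round $\tau$, because such a prefix raises alarm (i). All prefix sums of a frame now have norm at most $6b$.

Call $(c_t,\omega_t)$ the *move* of round $t$, where $\omega_t\in[0,1]$ is a seed. The arm is the $\omega_t$-quantile of $q+Hu_t$ for type 2, and of $q$ for types 1 and 3. Let $\pi$ be the law of independent uniform moves. Outside correcting episodes we use a sequence drawn from $\pi$ in advance. Inside them we use fresh randomness and realize the tilt by reweighting $\omega_t$. By (3.2), the first $s$ moves of a correcting episode have density $M_s$ with respect to $\pi$.

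In the unselected block of frame $j-1$, the arms are determined by the moves of that block. Since $m\le L$, those arms and the later moves determine all later gains and arms. So **the estimates $\hat g_t$ of frame $j$ are fixed functions of the moves in frames $j-1$ and $j$**. For $j=1$, the fixed earlier history replaces frame 0.

Let $\mathcal F_j$ be the history to the end of frame $j$, including the marks up to $\xi_j$. Then $z^k_j$ is $\mathcal F_{j-3}$-measurable. Given $\mathcal F_{j-3}$, each kind of episode opens at $j$ with probability $1/16$, and in that case frame $j-1$ belongs to no episode.

It follows that $Y^k_j$ depends only on the marks, the moves drawn in advance, and $z_j^0,\dots,z^{k-1}_j$. By induction on $k$,
$$\text{the whole sequence }(S^k_j)_j\text{ is determined without the noise of counter }k.\tag{3.5}$$

Put $N=J+2$, so that $\{j\le N\}\in\mathcal F_{j-3}$. We take $\mathcal S=\sum_{k<\ell}\mathbb E\|S^k_N\|^2$.

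**Step 2: the weights.** Under $\pi$, each $U^k$ with $k\ge1$ is a martingale. Its increments are bounded by $\gamma^{k-1}\theta$ and have conditional variance at most $\gamma^{2k-2}\theta^2/K$. By Freedman's inequality, all the $\chi_s^k$ equal 1 except with negligible probability. This also holds in a correcting episode, because $M_s\le3/2$.

With every $\chi_s^k$ replaced by 1, $U^k_{4L}$ would equal
$$\sum_{s_1<\dots<s_k,\ s_1\le2L}a_{s_1}(z^0)\cdots a_{s_k}(z^{k-1}).$$
This sum has second moment at most $(4L\theta^2/K)^k\le1$. It has mean zero given the moves of the second frame, since every term has an independent centred factor from the first frame. By Cauchy–Schwarz, it differs negligibly from $U^k_{4L}$ in $L^1$. Hence
$$\text{the moves in the second frame of a correcting episode have law }\pi,\tag{3.6}$$
given the history before the episode and up to negligible total variation.

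For $k\ge1$, $U^k$ changes only in rounds of type 3, where $\hat g_s=0$. So, conditionally on the moves before round $s$,
$$\mathbb E_\pi[U^k_{4L}\hat g_s]=\mathbb E_\pi[U^k_{s-1}\hat g_s].\tag{3.7}$$

**Step 3: second moments.** Let $P_s$ be the prefix sums of the estimates in frame $j$, and let $X_j$ be their total. Put $V_j=\max_s\|P_s\|^2$ and $\bar V_j=\mathbb E_\pi V_j\le36b^2$.

At most one episode meets frames $j-1$ and $j$. Thus $\mathbb E[V_j\mid\mathcal F_{j-3}]$ lies between $\bar V_j/2$ and $3\bar V_j/2$, and
$$\mathbb E\sum_{j\le N+2}\bar V_j\le2\,\mathbb E\sum_{j\le N}V_j+Cb^2\le C\mathcal V.$$

If frame $j$ lies in an episode and $k\ge1$, summation by parts over that frame gives
$$\sum_sU^k_{s-1}\hat g_s=U^k_{\rm end}X_j-\sum_sP_{s-1}(U_s^k-U^k_{s-1}).$$
Under $\pi$, the last sum is a martingale with second moment at most $2L\gamma^{2k-2}\theta^2\bar V_j/K\le\gamma^{2k}\bar V_j$. So the left side has second moment at most $4\gamma^{2k}\bar V_j$. For $k=0$ this bound is immediate.

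Split $Y^k_j=Y'^k_j+Y''^k_j$ according to the two frames of the episode. We have shown that, for $0\le k\le\ell$,
$$\mathbb E\sum_{j\le N+1}\big(\|Y'^k_j\|^2+\|Y''^k_j\|^2\big)\le C\gamma^{2k}\mathcal V,\qquad\mathbb E\sum_{j\le N+1}\|X_j\|^2\le C\mathcal V.\tag{3.8}$$

Alarm (iii) implies $\|S^k_{N-3}\|\ge B/2$ for some $k$. Then $B^2/4\le2\|S^k_N\|^2+6\sum_{j\le N}\|Y_j^k\|^2$, and (c) follows from (3.8).

**Step 4: the signals add up to $G$.** Let $\bar X_j=\mathbb E_\pi X_j$. Let $Y'_j$ and $Y''_j$ be the sums of $Y'^k_j$ and $Y''^k_j$ over $0\le k\le\ell$. We compute $\mathbb E[X_j-\bar X_j\mid\mathcal F_{j-4}]$ by splitting into four disjoint cases.

- *A correcting episode opens at $j$.* Given $\mathcal F_{j-3}$, this case contributes $\frac1{16}\mathbb E_\pi[(M_{4L}-1)X_j]$. By (3.7), this is the conditional mean of $Y'_j-\bar X_j$.
- *A correcting episode opens at $j-1$.* In the same way, this contributes the conditional mean of $Y''_{j-1}$.
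- *A correcting episode opens at $j-2$.* By (3.6), this contributes negligibly.
- *None of these happens.* The moves of frames $j-1$ and $j$ have law $\pi$, and the contribution is zero.

Thus $\Delta_j=X_j-Y'_j-Y''_{j-1}$ is $\mathcal F_j$-measurable and has negligible mean given $\mathcal F_{j-4}$. Also $\{j\le N+1\}\in\mathcal F_{j-4}$. Splitting the indices by their residue modulo 4 and using (3.8), we get
$$\mathbb E\Big\|\sum_{j\le N+1}\Delta_j\Big\|^2\le C\mathcal V.$$
This sum differs from $G-\sum_{k\le\ell}S^k_N$ by $Y'_{N+1}$ and a vector of norm at most $30b$. The term $S^\ell_N$ is negligible because $|U^\ell_s|\le\gamma^\ell$. Cauchy–Schwarz over $k<\ell$ now gives (a).

**Step 5: correcting earns what measuring predicts.** In a correcting episode put
$$\varphi_s=\frac{16}{M_{s-1}}\sum_{k<\ell}U^k_{s-1}\langle z^k,\hat g_s\rangle,$$
and put $\varphi_s=0$ elsewhere. By Step 2, $3\,\mathbb E\Gamma_w$ differs negligibly from the expected sum of $\varphi$ up to round $\tau$.

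We have $M_s\hat g_s=M_{s-1}\hat g_s$. So, conditionally on the history up to any round $s_0$ of the episode,
$$\mathbb E\sum_{s>s_0}\varphi_s=\frac{16}{M_{s_0}}\sum_{k<\ell}\Big\langle z^k,\ \mathbb E_\pi\sum_{s>s_0}U^k_{s-1}\hat g_s\Big\rangle.\tag{3.9}$$
By (3.7) and the bound $6b$ on prefix sums, this is at most $C\lambda Bb$ in absolute value. At that cost we may complete the episode in progress at $\tau$, and add those that open at $J+1$ or $J+2$.

Now apply (3.9) with $s_0=0$. The two kinds of episode are equally likely given $\mathcal F_{j-3}$, so
$$3\,\mathbb E\Gamma_w\ge\sum_{k<\ell}\mathbb E\sum_{j\le N}\langle z_j^k,Y^k_j\rangle-C\lambda Bb.\tag{3.10}$$

Fix $k$ and drop it from the notation. For $n\le N-4$, the estimate $\hat S_n$ raised no alarm. Hence $\|S_n\|\le2B$ for these $n$, and $z_j=\lambda\hat S_{j-4}$ for $j\le N$. Expanding $\|S_N\|^2$ gives
$$\sum_{j\le N}\langle S_{j-4},Y_j\rangle\ge\frac12\|S_N\|^2-\frac72\sum_{j\le N}\|Y_j\|^2.\tag{3.11}$$

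**Step 6: the noise averages out.** A noise vector $Z_D$ of counter $k$ appears in $\hat S_{j-4}$ for $j$ in an interval $[j_1,j_2]$. For different $D$ of the same length, these intervals are disjoint. Therefore
$$\sum_{j\le N}\langle\hat S_{j-4}-S_{j-4},Y_j\rangle=\sum_D\mathbb 1\{j_1\le N+1\}\,\langle Z_D,\ S_{\min\{j_2,N\}}-S_{j_1-1}\rangle.$$
We compare this with
$$\sum_D\mathbb 1\{j_1\le N+1\}\,\langle Z_D,\ [S_{j_2}]_{2B}-[S_{j_1-1}]_{2B}\rangle.$$
The indicator is $\mathcal F_{j_1-4}$-measurable, while $Z_D$ is first used at the end of frame $j_1-3$. Together with (3.5), this shows that $Z_D$ is independent of everything else in its term. So the second sum has mean zero.

The two sums have the same terms whenever $j_2\le N-4$. At most $5\ell$ other terms remain. Each is bounded by
$$\frac{Cb}{\ell}\Big(B+\Big(\sum_{j\le N}\|Y_j\|^2\Big)^{1/2}\Big).$$
By (3.8), the first sum therefore has mean at least $-C(bB+\mathcal V)$. Combining this with (3.10) and (3.11), and summing over $k$, proves (b). ∎

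*Proof of Theorem 3.1.* Let $p$ be the probability that the epoch ends without an alarm. Alarm (i) implies $V^\tau_J\ge b^2$, and alarm (ii) implies $\|G\|\ge B/2$. With Lemma 3.4(a) and (c), this gives
$$(1-p)B^2\le C\ell\mathcal S+C\ell^6\mathcal W+Cb^2.$$
Since $Cb^2\le B^2/2$, it follows that
$$\ell bB=B^2/\ell^2\le C\mathcal S/\ell+C\ell^4\mathcal W+2pB^2/\ell^2 .$$
Recall that $1/A=\lambda/\ell^2$ and $\mu=\lambda\ell^6$. Lemmas 3.3 and 3.4 now give
$$\mathbb E\Big[\frac CA(\|G\|^2+b^2)-\Gamma\Big]\le\lambda\Big(\frac C\ell-\frac16\Big)\mathcal S+\lambda\Big(C\ell^4-\frac{\ell^5}C\Big)\mathcal W+\frac{C\ell^9\,\mathbb E\tau+CpB^2}A.$$
The first two terms are nonpositive. The epoch lengths add up to $T$, and at most one epoch ends without an alarm. Since $B\le A$, Lemma 3.1 gives $\mathbb E\mathcal R\le CAK\ell+C\ell^9T/A$. Substituting $A$ completes the proof. ∎

### 3.4 On the privacy of *DP-Chain*

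*Proof of Theorem 3.2.* Replace the conditioned Laplace variables by ordinary ones. The algorithm remains well defined, and its law changes by at most $\delta/8$ in total variation.

Enlarge the output to a transcript of all arms, types, coins, marks, noisy dyadic sums and vectors $v^r$. The transcript determines the epochs, the base distributions, the weights $U^k_s$ and the tilts $w_t$.

Let two adversaries differ in round $t^*$. Along any transcript, they give the same gains in every other round. The estimate $\hat g_{t^*}$ changes in at most one coordinate $i$, by at most $3/q_i$. For each $k$, at most one $Y^k_j$ changes, in the same coordinate and by at most $48\gamma^k/q_i$.

Each input lies in at most $1+\log_2T$ released intervals of its counter, and $\hat g_{t^*}$ also enters one $v^r$. The noisy releases therefore contribute at most $C\epsilon(1+\log_2T)/\ell\le\epsilon/2$ to the log-likelihood ratio.

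The only other contribution comes from type 2 rounds in the block of $t^*$, where $u_t$ changes by at most $3\mu\ell$. By Lemma 3.2, these rounds contribute at most $C\mu\ell^2\sqrt{L/K}\le\epsilon/2$, except with probability $2e^{-\ell}\le\delta/2$.

So the modified algorithm is $(\epsilon,\delta/2)$-private. Restoring the conditioning adds at most $(1+e)\delta/8\le\delta/2$. ∎

## 4 Lower Bound

The adversary hides a target frequency for each arm. It occasionally raises the gain of an arm that has recently been played below its target, and lowers the gain of an arm played above it. These changes are too rare for a private agent to locate the target. With memory $m$, the adversary can profit from relative errors as small as $\sqrt{K/m}$.

**Theorem 4.1.** *Let $0\le\delta\le\epsilon/K$ and $m_*=\min\{m,\sqrt{KT},\epsilon T\}$. Then*
$$\mathcal R_m^*=\Omega\Big(\sqrt{KT}+\frac{\sqrt{K(K+m_*)}}\epsilon\Big).$$

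We need a form of group privacy that charges $\epsilon$ only for observed changes, in the spirit of Azize and Basu (2022).

**Lemma 4.1.** *Suppose that $f$ and $f'$ differ only in the gain of arm $i$, in a set $\mathcal T$ of rounds. For an $(\epsilon,\delta)$-private algorithm, the total variation distance between the two laws of the actions is at most $\sum_{t\in\mathcal T}\big(2\epsilon\,\mathbb P_f(I_t=i)+\delta\big)$.*

*Proof.* Change the functions from $f$ to $f'$ one at a time, from the last round to the first. When round $t$ is changed, the two laws agree on $\{I_t\ne i\}$, and both give $\{I_t=i\}$ probability $\mathbb P_f(I_t=i)$. The probability of any event therefore changes by at most $(e^\epsilon-1)\mathbb P_f(I_t=i)+\delta$. ∎

*Proof of Theorem 4.1.* The bound $\sqrt{KT}/20$ holds for oblivious adversaries without privacy (Auer et al. 2002). Let $n=\lfloor\sqrt{m_*/K}/48\rfloor$.

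**Short memory.** If $n=0$, it suffices to prove the known bound $\Omega(K/\epsilon)$. Let $T'=\lfloor K/(12\epsilon)\rfloor$. We may assume $T'\ge1$, since otherwise $\sqrt{KT}$ dominates.

When all gains are zero, some arm is played at most $T'/K$ times in expectation during the first $T'$ rounds. Give that arm gain 1 in those rounds. By Lemma 4.1, the law of the actions moves by at most $1/4$. The regret is then at least $T'(1-1/K-1/4)\ge T'/4$.

**The adversary.** Now let $n\ge1$, and put $L_0=(48n)^2K\le m_*$. Let $W$ be the least multiple of $L_0$ that is at least $K/\epsilon$. We use $\lceil n^2/2\rceil$ windows of $W$ rounds, followed by zero gains. These fit in the horizon, because $n^2L_0$ and $n^2K/\epsilon$ are both at most $T/2$.

Each arm $i<K$ has an independent simple random walk on $\{0,\dots,2n\}$, started at $n$ and absorbed at both ends. The arm is *live* in a window if its walk was not absorbed before that window. In that case the walk takes one step at the start of the window. The *target* $\nu_i\in[0,1/K]$ is the position of the walk divided by $2nK$.

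For a live arm, put $d_{i,t}=\nu_i-\mathbb 1\{I_t=i\}$. Every $L_0$ rounds, reset $y_{i,t}$ to zero. In between, let $y_{i,t+1}$ be the projection of $y_{i,t}+d_{i,t}/(48n)$ onto $[-1,1]$. For all other arms, including arm $K$, let $y_{i,t}=0$. The gains are
$$g_{i,t}=\frac{1+\sigma_{i,t}\,y_{i,t}}2,$$
where the $\sigma_{i,t}$ are independent Bernoulli variables of mean $p=K/(10\epsilon W)$. The walks and the $\sigma_{i,t}$ are drawn in advance, so this adversary has memory less than $L_0\le m$.

**Reduction to one window.** The final targets, with the remaining mass on arm $K$, form a distribution over the arms. The best arm earns at least as much as this distribution. Each target is a martingale whose future steps are independent of the play so far, and $\sigma_{i,t}$ is independent of $y_{i,t}d_{i,t}$. Hence
$$2\,\mathbb E\mathcal R\ge p\sum_{i<K}\mathbb E\sum_ty_{i,t}d_{i,t},\tag{4.1}$$
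where the inner sum runs over the windows in which arm $i$ is live.

Fix such a window and drop the index $i$. On each stretch of $L_0$ rounds, $\sum d_t^2\le|\sum d_t|+2L_0/K$. The regret bound of online gradient descent (Zinkevich 2003) gives
$$\sum y_td_t\ \ge\ \Big|\sum d_t\Big|-24n-\frac1{96n}\sum d_t^2\ \ge\ \frac12\Big|\sum d_t\Big|-72n.$$
Let $Q$ be the number of plays of the arm in the window. Summing over the $W/L_0$ stretches,
$$\sum_{t\in\text{window}}y_td_t\ge\frac12|Q-W\nu|-\frac W{32nK}.\tag{4.2}$$

**Privacy hides the target.** Condition on the walk of this arm before the window, and let $\nu_0$ be its previous target. The new step sets $W\nu=W\nu_0\pm\Delta$, where $\Delta=W/(2nK)$. Write $\mathbb P_\pm$ for the two resulting laws of the actions up to the end of the window. We claim that
$$\mathbb E_+|Q-W\nu|+\mathbb E_-|Q-W\nu|\ge\Delta/2.$$

This is immediate if $\mathbb E_+Q\ge2W/K$. Otherwise, apply Lemma 4.1 to the rounds of the window with $\sigma_{i,t}=1$, and average over the adversary's remaining randomness. The distance between $\mathbb P_+$ and $\mathbb P_-$ is at most
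$$2\epsilon p\,\mathbb E_+Q+pW\delta\le\tfrac4{10}+\tfrac1{10}.$$
So $\mathbb P_+(Q\le W\nu_0)+\mathbb P_-(Q>W\nu_0)\ge1/2$, and the claim follows.

The two steps are equally likely, so the right side of (4.2) has expectation at least $\Delta/8-W/(32nK)=W/(32nK)$. By Kolmogorov's inequality, an arm is live in each window with probability at least $1/2$. Then (4.1) gives
$$2\,\mathbb E\mathcal R\ge(K-1)\cdot\frac{n^2}4\cdot\frac{pW}{32nK}=\frac{(K-1)\,n}{1280\,\epsilon}.$$
Since $n\ge1$, this is $\Omega(\sqrt{K(K+m_*)}/\epsilon)$. ∎

**Corollary 4.1.** *For fixed $K$, $\delta=T^{-2}$ and every $m$,*
$$\mathcal R_m^*=\tilde\Theta\Big(\sqrt T+\frac{\sqrt{1+\min\{m,\sqrt T,\epsilon T\}}}\epsilon\Big).$$

*Proof.* Theorem 4.1 gives the lower bound. Theorem 3.1 gives the upper bound for $m\le\min\{\sqrt T,\epsilon T\}$. For longer memories, two simplifications of the algorithm suffice. Neither opens any episode, and the privacy proof applies to both.

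First, take $L$ to be the least power of two with $L\ge K+\sqrt T$. Always select the first block, and end each epoch after that block at the latest. By (3.4), $6\,\mathbb E\Gamma\ge\mu\,\mathbb E(\|G\|^2-9\ell\tau)$. An alarm implies $\|G\|>b$, and at most $T/L+1$ epochs end without one. Lemma 3.1 then bounds the regret by
$$CAK\ell+C\ell^9T/A+C(T/L+1)b^2/A=\tilde O(\sqrt T+T^{1/4}/\epsilon).$$

Second, set $u_t=0$, ignore the alarms, and use epochs of $\lceil1/\epsilon\rceil$ rounds, so that $\|G\|\le b$. With $A=\ell^4\sqrt{T/\epsilon}+\ell B$, Lemma 3.1 gives $\tilde O(\sqrt{T/\epsilon})$. ∎

## 5 Conclusion

For a fixed number of arms, the price of privacy against an adversary with memory $m$ is an additive $\sqrt{m+1}/\epsilon$, up to logarithmic factors, until $m$ reaches $\min\{\sqrt T,\epsilon T\}$. Two questions remain open. Our upper and lower privacy terms differ by a factor $\sqrt K$. Also, the lower bound covers pure privacy, while the algorithm needs $\delta>0$. We have not tried to reduce the powers of the logarithm, which are far too large for practical use.
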